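\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Emin}{\mathcal{E}_{\textnormal{min}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Umin}{U_{\textnormal{min}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{It Takes One Test Against Silence, Plus Bounded Energy, to Send a
Message on a Memoryless Channel with Feedback and a Free Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected energy needed to send one of $M$ equiprobable
messages over a memoryless channel that has noiseless feedback and a
cost-free input, with no limit on the blocklength. On every such channel,
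for every $M$ and every error probability, this energy equals that of a
single sequential test of level $1/M$ against silence, to within $1.19$
times the energy of one reliable bit. For binary-input channels and
vanishing error probability we find the energy exactly. It is achieved by
letting the second most likely message transmit. As applications, $k$
reliable bits cost $(k\ln 2)/C+O(1)$ on any finite-alphabet channel of
finite capacity per unit cost $C$; they cost
$N_0\bigl(k\ln2+(\frac13+o(1))\ln^3k\bigr)$ on the noncoherent
Rayleigh-fading channel; and they cost exactly $N_0\sum_{j=1}^{2^k-1}1/j$
on the Gaussian channel with nonnegative inputs.
\end{abstract}

\section{Introduction}

A memoryless channel answers the input $x\in\mathcal X$ with an output of
law $W_x$. The alphabets are arbitrary measurable spaces, and $W_x$ has a
jointly measurable density $w_x(y)$ with respect to a $\sigma$-finite
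measure $\nu$. Sending $x$ costs the energy $b(x)\in[0,\infty)$. We assume
throughout that exactly one input is free. We denote it by $0$ and call it
\emph{silence}. We also assume that $W_x\ne W_0$ for some $x$. The
capacity per unit cost, in nats, is \cite{Verdu}
\begin{equation}
  C=\sup_{x\neq0}\frac{D(W_x\|W_0)}{b(x)}.
\end{equation}

The feedback is noiseless, and the terminals share a random variable
$\Theta$. A \emph{strategy} chooses each input $X_t$ as a function of
$(\Theta,Y^{t-1})$. Its energy over $n$ channel uses is
$\E\sum_{t\le n}b(X_t)$. A \emph{code} consists of a length $n$, a
strategy for each of $M\ge2$ equiprobable messages, and a decoder that
observes $(\Theta,Y^n)$. For $0<\eps<1$, let $\En(M,\eps)$ be the infimum
of the average energy over codes of all lengths whose average error
probability is at most $\eps$. The energy needed for \emph{reliable}
transmission is\footnote{This limit is the same without $\Theta$: fix a
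realization of $\Theta$ for which the energy plus $\eps^{-1/2}$ times the
error probability is at most its mean.}
\begin{equation}
  \Emin(M)=\En(M,0)=\lim_{\eps\downarrow0}\En(M,\eps).
\end{equation}

Asoodeh, Lapidoth, and Wang \cite{ALW} showed that $\Emin(M)$ is
$(M-1)/M$ photons on the continuous-time Poisson channel with no peak
constraint, even though $C=\infty$ there. They contrasted this with the
Gaussian channel, where $\Emin(2)=(\ln2)/C$ \cite{Turin,PPV}. The cost of
a short message is therefore not governed by $C$ alone. We ask what does
govern it on a general channel.

The answer involves a problem with no messages in it. A \emph{test}
consists of a length $n$, one strategy of finite energy, and a rule that
accepts or rejects on the basis of $(\Theta,Y^n)$. Its \emph{miss
probability} is the probability of rejection when the transmitter follows
the strategy. Its \emph{level} is the probability of acceptance under the
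law $P_0$ that results when the transmitter stays silent. For
$0<\alpha\le1$ and $\eps>0$, let $\T(\alpha,\eps)$ be the infimum of the
energy over tests of level at most $\alpha$ and miss probability at most
$\eps$, and let
\begin{equation}
  \T(\alpha)=\T(\alpha,0)=\lim_{\eps\downarrow0}\T(\alpha,\eps).
\end{equation}
Since $\Theta$ can choose between tests, $\T$ is convex. It is
nonincreasing in both arguments, and we shall see that it is finite.

\section{Main Results}

Our first result holds for all the channels above. Define
\begin{equation}\label{eq:kappa}
  \kappa=\sum_{j=1}^\infty 2^j\int_{2^{-j}}^{2^{1-j}}(1-e^{-u})\dd u
  =1.1856\ldots
\end{equation}

\begin{theorem}\label{thm:all}
For every $M\ge2$ and $0\le\eps<1$,
\begin{equation}\label{eq:all}
  \T(1/M,\eps)\le\En(M,\eps)\le\T(1/M,\eps)+\kappa\,\T(1/2).
\end{equation}
For one bit,
\begin{equation}\label{eq:bit}
  \T(1/2)\le\Emin(2)\le\tfrac32\,\T(1/2)<\infty.
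\end{equation}
Neither $\kappa$ nor $3/2$ can be replaced by a smaller constant that is
valid for all channels and all $M$.
\end{theorem}

The gap in \eqref{eq:all} is thus at most $\kappa\,\Emin(2)$, however many
messages there are and however small the error probability is.

Call a channel \emph{unipolar} if, for any two outputs $y,y'$, the numbers
\begin{equation}\label{eq:uni}
  w_x(y)w_0(y')-w_x(y')w_0(y),\qquad x\in\mathcal X,
\end{equation}
are all nonnegative or all nonpositive. In words, all inputs agree on
which of two outputs looks less like silence. Every binary-input channel
is unipolar. So are the discrete-time Poisson channel, the noncoherent
Rayleigh-fading channel, and the Gaussian channel with nonnegative inputs.

Write $\imath_x=\ln(w_x/w_0)$. For a given strategy let
\begin{equation}
  S_t=\sum_{i=1}^t\imath_{X_i}(Y_i),\qquad
  \tau_d=\min\{t\ge0: S_t\ge d\}.
\end{equation}
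Here $X_i$ is the input that the strategy prescribes, so $S_t$ is a
function of $(\Theta,Y^t)$ and is also defined under $P_0$. Unmarked
probabilities and expectations refer to a transmitter that follows the
strategy.

\begin{theorem}\label{thm:exact}
On a unipolar channel, for every $M\ge2$,
\begin{equation}\label{eq:exact}
  \Emin(M)\ge\int_0^1\T(\alpha)\,(M-1)(1-\alpha)^{M-2}\dd\alpha .
\end{equation}
If $\mathcal X=\{0,1\}$, then equality holds. It is achieved by sending
$1$ exactly when the true message has the second largest posterior
probability. In this case $\T(\cdot)$ is the lower convex envelope of the
points
\begin{equation}\label{eq:points}
  \bigl(P_0(\tau_d<\infty),\;b(1)\,\E\tau_d\bigr),\qquad d\ge0,
\end{equation}
computed for the strategy that always sends $1$.
\end{theorem}

For example, send pulses of $a$ photons on average to a detector with no
dark current. The points \eqref{eq:points} are $(1,0)$ and
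$(0,a/(1-e^{-a}))$. Hence $\T$ is linear, the lower bound in
\eqref{eq:all} is attained at $\eps=0$, and $a\downarrow0$ gives the value
$(M-1)/M$ of \cite{ALW}. On a binary symmetric channel with crossover
probability $q<1/2$ and $b(1)=1$, the points are
$\bigl((q/(1-q))^j,\,j/(1-2q)\bigr)$, $j\ge0$, and one bit costs
$1/(2(1-2q)^2)$.

\begin{corollary}\label{cor:harm}
On a unipolar channel,
\begin{equation}\label{eq:harm}
  \Emin(M)\ge\frac1C\Bigl(1+\frac12+\dots+\frac1{M-1}\Bigr).
\end{equation}
Equality holds, with $C=1/N_0$, on the Gaussian channel with inputs
$x\ge0$, cost $x^2$, and noise variance $N_0/2$.
\end{corollary}

Finally we let $M$ grow. Let $G(d)$ be the infimum of
$\E\sum_{t\le\tau_d}b(X_t)$ over the strategies for which $\tau_d<\infty$
almost surely. For $r>0$ define the truncated capacity per unit cost
\begin{equation}\label{eq:Cr}
  C(r)=\sup_{x\ne0}\frac{\E\min\{\imath_x(Y),r\}}{b(x)},\qquad Y\sim W_x.
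\end{equation}
The numerator increases to $D(W_x\|W_0)$ as $r\to\infty$. We can therefore
fix an input $x_0$ and a number $r_0>0$ for which the ratio in
\eqref{eq:Cr} has a positive value $c_0$.

\begin{theorem}\label{thm:many}
As $M\to\infty$, with constants that depend only on the channel,
$\Emin(M)=G(\ln M)+O(1)$ and
\begin{equation}\label{eq:single}
  \frac{\ln M}{C(2\ln M)}-O(1)\le\Emin(M)\le
  \int_{r_0}^{\ln M}\!\!\frac{\dd r}{C(r)}+O(1).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Suppose that $C$ is finite and is attained by an input $x$ with
$\E[\imath_x(Y)^2]<\infty$, as is the case when $C$ and both alphabets are
finite. Then, uniformly in $0\le\eps<1$,
\begin{equation*}
  \En(M,\eps)=(1-\eps)\frac{\ln M}{C}+O(1).
\end{equation*}
\item[(b)] Let $Y=Hx+Z$ and $b(x)=|x|^2$, where $H\sim\mathcal{CN}(0,1)$
and $Z\sim\mathcal{CN}(0,N_0)$ are independent, drawn afresh at each use,
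and unknown to both terminals. Then
\begin{equation*}
  \Emin(M)/N_0=\ln M+\bigl(\tfrac13+o(1)\bigr)(\ln\ln M)^3.
\end{equation*}
\item[(c)] Let $Y$ be Poisson of mean $x+\lambda_0$, where $\lambda_0>0$,
every $x\ge0$ is allowed, and $b(x)=x$. Then
\begin{equation*}
  \Emin(M)=(1+o(1))\frac{\ln M}{\ln\ln M}.
\end{equation*}
\end{enumerate}
\end{theorem}

\section{Coding Schemes}

\subsection{A Test}

When a strategy is followed, $e^{-S_t}$ is a nonnegative supermartingale,
so
\begin{equation}\label{eq:ville}
  \Pr\bigl[\textstyle\sup_t(-S_t)\ge s\bigr]\le e^{-s}.
\end{equation}
Under silence $e^{S_t}$ is a nonnegative supermartingale, so
$P_0(\tau_d<\infty)\le e^{-d}$. Let the strategy fall silent at time
$\tau_d$, accept if $\tau_d\le n$, and let $n\to\infty$. This shows that
\begin{equation}\label{eq:TG}
  \T(e^{-d})\le G(d).
\end{equation}

\begin{lemma}\label{lem:G}
For $d\ge0$, the constant input $x_0$ reaches $\tau_d$ with expected
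energy at most $(d+r_0)/c_0$. Furthermore,
\begin{equation}\label{eq:Gup}
  G(d)\le\frac{r_0}{c_0}+\int_{r_0}^{d+r_0}\frac{\dd r}{C(r)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a finite set of nonzero inputs that contains $x_0$, and let
$C_F(r)$ be \eqref{eq:Cr} with $x$ restricted to $F$. As $C_F$ is
continuous and nondecreasing, the function
\begin{equation*}
  \Phi(r)=\int_0^r\frac{\dd u}{C_F(\max\{u,r_0\})},\qquad r\ge0,
\end{equation*}
is concave. Put $r_t'=(d+r_0-S_t)^+$. For $t<\tau_d$ we have $r_t'>r_0$,
and we send an $x\in F$ that achieves $C_F(r_t')$. By concavity,
\begin{equation*}
  \Phi(r_t')-\Phi(r_{t+1}')\ge
  \frac{\min\{\imath_x(Y_{t+1}),r_t'\}}{C_F(r_t')},
\end{equation*}
and the conditional mean of the right-hand side is $b(x)$. The expected
energy is thus at most $\Phi(d+r_0)$. Since $\min_Fb>0$, this also gives
$\tau_d<\infty$. The choice $F=\{x_0\}$ proves the first claim.

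For the second, let $F$ increase to a countable set over which the
supremum in \eqref{eq:Cr} equals $C(r)$ for all rational $r$. Then
$C_F\uparrow C(\cdot)$ wherever the monotone function $C(\cdot)$ is
continuous, and \eqref{eq:Gup} follows by dominated convergence.
\end{proof}

In particular,
\begin{equation}\label{eq:Tlog}
  \T(\alpha)\le\frac{\ln(1/\alpha)+r_0}{c_0}.
\end{equation}
Being finite and convex, $\T(\alpha,\cdot)$ is continuous on $(0,1)$.

\subsection{Any Channel: Elimination}

We prove the upper bounds of Theorem~\ref{thm:all}. Fix $0<\eps'<\eps$, an
integer $J$, and $\delta>0$. Choose a \emph{first test} of level at most
$1/M$, miss probability at most $\eps'$, and energy at most
$\T(1/M,\eps')+\delta$. Choose a \emph{halving test} of level at most
$1/2$, miss probability at most $\delta$, and energy at most
$\T(1/2)+\delta$.

Using $\Theta$, give each message an independent tag that is uniform on
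$[0,1]$. There are rounds $0,1,\dots,J$. In each round every message has
its own time slot, and the slots are ordered by the tags. In each slot the
receiver runs a test with fresh randomness: the first test in Round~$0$,
and the halving test afterwards. A message is \emph{alive} until the test
in one of its slots rejects. The receiver decides as soon as only one
message is alive, and it guesses arbitrarily if this never happens.

The transmitter is silent outside the slots of the true message. In those
slots it follows the strategy of the test if some false message is alive
when the slot begins, and it is silent otherwise.

An error can occur only if the true message is rejected in a slot where
the strategy was followed, or if a false message survives all the rounds.
Its probability is thus at most $\eps'+J\delta+2^{-J}$.

To bound the energy, condition on the tag $v$ of the true message. The
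slots of the false messages contain only silence, so their tests are
independent of each other and of the tags. When the true slot of Round
$j\ge1$ begins, each false message has had $j-1$ halving tests, and with
probability $v$ one more. The false messages are therefore alive
independently, each with probability at most $u/M$, where
\begin{equation*}
  u=2^{1-j}(1-v/2).
\end{equation*}
The slot is used with probability at most
\begin{equation*}
  1-(1-u/M)^{M-1}\le1-e^{-u},
\end{equation*}
because $\ln(1-u/M)\ge-u/(M-u)$ and $u\le1$. Now $u$ is uniform on
$[2^{-j},2^{1-j}]$, so by \eqref{eq:kappa} the energy is at most
\begin{equation*}
  \T(1/M,\eps')+\delta+\kappa\bigl(\T(1/2)+\delta\bigr).
\end{equation*}
Take $J$ with $2^{-J}<\eps-\eps'$, let $\delta\downarrow0$, and then let
$\eps'\uparrow\eps$. This proves the upper bound in \eqref{eq:all} for
$\eps>0$, and hence for $\eps=0$.

For $M=2$ we omit Round~$0$. The true slot of Round~$j$ is then used with
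probability at most $\E u=\frac32\,2^{-j}$. Summing over $j$ gives the
upper bound in \eqref{eq:bit}.

\subsection{Binary Inputs: The Runner-Up Transmits}\label{sec:V}

We first construct, for any channel, a potential function of the
posterior. It will also be used in the converse.

The function $\T(\cdot)$ is convex and nonnegative, and $\T(1)=0$. Hence
\begin{equation*}
  \T(\alpha)=\int_\alpha^1R(u)\dd u
\end{equation*}
for a finite, nonnegative, nonincreasing function $R$ on $(0,1)$. Let
$R_*=\inf_uR(u)$. For $z,s\ge0$ define
\begin{equation}\label{eq:g}
  g(z,s)=\inf_{\alpha}\{z\T(\alpha)+s\alpha\}
  =\int_0^1\min\{zR(u),s\}\dd u.
\end{equation}

\begin{lemma}\label{lem:bell}
For all $z,s\ge0$ and $x\in\mathcal X$,
\begin{equation}\label{eq:bell}
  g(z,s)\le zb(x)+\int g(zw_x,sw_0)\dd\nu.
\end{equation}
If $\mathcal X=\{0,1\}$, $x=1$, and $s\ge zR_*$, then equality holds.
\end{lemma}

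\begin{proof}
We may assume $z>0$. For $\mu>0$, let $g_\mu(z,s)$ be the infimum over all
tests of
\begin{equation}\label{eq:lagr}
  z(\text{energy})+\mu z(\text{miss probability})+s(\text{level}).
\end{equation}
Clearly $g_\mu\le g$, and $g_\mu$ increases with $\mu$. Take tests that
come within $1/\mu$ of $g_\mu(z,s)$, and let $\mu\to\infty$. Their miss
probabilities tend to zero, and along a subsequence their levels tend to
some $\alpha_0$. Thus $z\T(\alpha)+s\alpha_0\le\lim_\mu g_\mu(z,s)$
whenever $\alpha>\alpha_0$ or $\alpha=1$. It follows that
$g_\mu\uparrow g$.

The function $g_\mu$ is concave and homogeneous of degree one, and
$0\le g_\mu\le\min\{\mu z,s\}$. It is therefore continuous on the segment
$z+s=1$. By compactness, for each $\delta>0$ there is a finite family of
tests whose best member is within $\delta(z+s)$ of $g_\mu$ at every
$(z,s)$. Send $x$, observe $y$, and then run the member that is best for
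$(zw_x(y),sw_0(y))$. For this test \eqref{eq:lagr} is at most
\begin{equation*}
  zb(x)+\int g_\mu(zw_x,sw_0)\dd\nu+\delta(z+s).
\end{equation*}
Letting $\delta\downarrow0$ and $\mu\to\infty$ proves \eqref{eq:bell}.

Now let $\mathcal X=\{0,1\}$. We claim that \eqref{eq:lagr} is always at
least
\begin{equation*}
  \min\Bigl\{s,\ \mu z,\ zb(1)+\int g_\mu(zw_1,sw_0)\dd\nu\Bigr\}.
\end{equation*}
Condition on $\Theta$ and use induction on the length. A test of length
zero has value $s$ or $\mu z$. A test that begins with $1$ has value at
least the third term. A test that begins with $0$ is a mixture of shorter
tests, because its first output has the same law as under silence. This
proves the claim.

If $s>zR_*$, then $g(z,s)<s$ by \eqref{eq:g}, so letting $\mu\to\infty$ in
the claim gives equality in \eqref{eq:bell}. The case $s=zR_*$ follows by
continuity in $s$ and dominated convergence.
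\end{proof}

Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, and put
$R_m=R(U_m)$. The potential is
\begin{equation}\label{eq:V}
  V(\bz)=\E\Bigl[\sum_{m=1}^Mz_mR_m-\max_mz_mR_m\Bigr],
  \quad\bz\in[0,\infty)^M.
\end{equation}
It is nonnegative and homogeneous of degree one. It is finite because
\begin{equation}\label{eq:pairs}
  V(\bz)\le\sum_{i<j}\E\min\{z_iR_i,z_jR_j\}
\end{equation}
and $\E\min\{R_1,R_2\}=2\int_0^1\T<\infty$ by \eqref{eq:Tlog}. Let $\bp_0$
be the uniform prior, and let $\Umin=\min_{j\ge2}U_j$. By symmetry,
\begin{equation}\label{eq:V0}
  V(\bp_0)=\E\bigl[R(U_1);\,U_1>\Umin\bigr]=\E\,\T(\Umin),
\end{equation}
which is the right-hand side of \eqref{eq:exact}.

Put $Z_m=\max_{j\ne m}z_jR_j$. Since $Z_m$ is independent of $R_m$,
\begin{equation}\label{eq:split}
  V(\bz)=\E\,g(z_m,Z_m)+\E\Bigl[\sum_{j\ne m}z_jR_j-Z_m\Bigr].
\end{equation}
The last term does not involve $z_m$ and is homogeneous in the other
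coordinates. Lemma~\ref{lem:bell} with $s=Z_m$ thus gives
\begin{multline}\label{eq:one}
  V(\bz)\le z_mb(x)\\
  +\int V(z_1w_0,\dots,z_mw_x,\dots,z_Mw_0)\dd\nu.
\end{multline}
Equality holds if $\mathcal X=\{0,1\}$, $x=1$, and
$z_m\le\max_{j\ne m}z_j$, for then $Z_m\ge z_mR_*$.

For any code, let $\bp_t$ be the posterior of the message given
$(\Theta,Y^t)$. Suppose that $\bp_t=\bz$ and that Message~$m$ is about to
send $x_m$. Given $(\Theta,Y^t)$, the mean energy of the next channel use
is $\sum_mz_mb(x_m)$. By homogeneity, the mean of $V(\bp_{t+1})$ is
\begin{equation}\label{eq:Q}
  Q(x_1,\dots,x_M)=\int V(z_1w_{x_1},\dots,z_Mw_{x_M})\dd\nu.
\end{equation}

We can now analyze the scheme of Theorem~\ref{thm:exact}. Let
$\mathcal X=\{0,1\}$. At each time, rank the messages by their posterior
probabilities, breaking ties by index. The second in the ranking sends
$1$, and the others send $0$. Denote its probability by $p_t^{(2)}$. Since
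\eqref{eq:one} holds with equality at every step, the energy of the first
$n$ steps is
\begin{equation*}
  b(1)\sum_{t<n}\E p_t^{(2)}=V(\bp_0)-\E V(\bp_n)\le V(\bp_0).
\end{equation*}
The series therefore converges. The decoder that picks the most likely
message errs with probability at most $(M-1)\E p_n^{(2)}$, which tends to
zero. Hence $\Emin(M)\le V(\bp_0)$.

It remains to identify $\T$ for binary inputs. By Lemma~\ref{lem:bell},
$R_*=g(1,R_*)\ge b(1)>0$. Fix $s>0$ and let $d=\max\{0,\ln(s/R_*)\}$.
Expand $g(1,s)$ repeatedly by the equality in \eqref{eq:bell}, stopping at
time $\tau_d$, where $g$ equals its second argument. This gives
\begin{equation*}
  g(1,s)\ge b(1)\,\E\tau_d+sP_0(\tau_d<\infty).
\end{equation*}
The reverse inequality holds for every $d\ge0$, by the truncation used for
\eqref{eq:TG}. The points \eqref{eq:points}, which include $(1,0)$, thus
have the same supporting lines of negative slope as the graph of $\T$. So
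$\T$ is their lower convex envelope.

\section{Converse}

\subsection{Any Channel}

Given a code, let the common randomness pick a message $m$ uniformly.
Follow the strategy of Message~$m$, and accept if the decoder produces
$m$. The energy and the miss probability of this test are the average
energy and the average error probability of the code. Under silence the
decoder's guess is independent of $m$, so the level is $1/M$. This proves
the lower bounds in \eqref{eq:all} and \eqref{eq:bit}.

\subsection{Unipolar Channels}

Inequality \eqref{eq:one} covers only steps in which a single message
transmits. On a unipolar channel it extends to all steps.

\begin{lemma}\label{lem:uni}
On a unipolar channel, for all $\bz$ and $x_1,\dots,x_M$,
\begin{equation*}
  V(\bz)\le\sum_mz_mb(x_m)+Q(x_1,\dots,x_M).
\end{equation*}
\end{lemma}

\begin{proof}
If $a\ge a'$, then $g(a,s)-g(a',s)$ is nondecreasing in $s$ by
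\eqref{eq:g}. It follows from \eqref{eq:split} with $m=1$ that
\begin{equation}\label{eq:super}
  V(a,\bv)+V(a',\bv')\ge V(a',\bv)+V(a,\bv')
\end{equation}
whenever one of the vectors $(a,\bv)$ and $(a',\bv')$ dominates the other
in every coordinate. For two outputs $y,y'$ put
\begin{equation*}
  a=z_1w_{x_1}(y)w_0(y'),\quad
  \bv=\bigl(z_jw_{x_j}(y)w_0(y')\bigr)_{j\ge2},
\end{equation*}
and define $a',\bv'$ by exchanging $y$ and $y'$. By unipolarity,
\eqref{eq:super} applies. Integrate it over $y$ and $y'$. The two terms on
each side have equal integrals, so
\begin{equation*}
  Q(x_1,\dots,x_M)=\iint V(a,\bv)\ge\iint V(a',\bv).
\end{equation*}
On the right, fix $y$ and bound the integral over $y'$ by applying
\eqref{eq:one}, with $m=1$ and $x=x_1$, to the vector
\begin{equation*}
  \bigl(z_1w_0(y),\,z_2w_{x_2}(y),\dots,z_Mw_{x_M}(y)\bigr).
\end{equation*}
Integrating the result over $y$ gives
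\begin{equation*}
  Q(x_1,\dots,x_M)\ge Q(0,x_2,\dots,x_M)-z_1b(x_1).
\end{equation*}
Treat the other coordinates in the same way, and note that
$Q(0,\dots,0)=V(\bz)$.
\end{proof}

Summing Lemma~\ref{lem:uni} over time shows that the energy of any code of
length $n$ is at least $V(\bp_0)-\E V(\bp_n)$. If the largest entry of a
probability vector $\bp$ is $1-\eta$, then every pair of its entries
contains one that is at most $\eta$. By \eqref{eq:pairs},
\begin{equation*}
  V(\bp)\le\omega(\eta),\qquad
  \omega(\eta)=\binom M2\E\min\{\eta R_1,R_2\}.
\end{equation*}
The function $\omega$ is concave and nondecreasing, and $\omega(0+)=0$ by
dominated convergence. A code with error probability at most $\eps$ has
$\E[1-\max_mp_{n,m}]\le\eps$. Jensen's inequality therefore gives
\begin{equation*}
  \En(M,\eps)\ge V(\bp_0)-\omega(\eps).
\end{equation*}
Letting $\eps\downarrow0$ and recalling \eqref{eq:V0} completes the proof
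of Theorem~\ref{thm:exact}.

We turn to Corollary~\ref{cor:harm}. If $C<\infty$, the chain rule bounds
the relative entropy of the law of $(\Theta,Y^n)$ with respect to $P_0$ by
$C$ times the energy. Data processing then yields, on any channel,
\begin{equation}\label{eq:dp}
  \T(\alpha,\eps)\ge
  \frac{(1-\eps)\ln(1/\alpha)-H_{\mathrm b}(\min\{\eps,1/2\})}{C},
\end{equation}
where $H_{\mathrm b}$ is the binary entropy. Since $\ln(1/\Umin)$ is the
maximum of $M-1$ independent unit exponentials, its mean is
$\sum_{j<M}1/j$. This proves \eqref{eq:harm}.

For the Gaussian channel, restrict the inputs to $\{0,x_0\}$. Then
$\imath_{x_0}(Y)$ is Gaussian with mean $x_0^2/N_0$ and variance
$2x_0^2/N_0$. So for each $r_0>0$ we have $c_0\to1/N_0$ as
$x_0\downarrow0$. Theorem~\ref{thm:exact} and \eqref{eq:Tlog} give
$\Emin(M)\le N_0(\sum_{j<M}1/j+r_0)$, and we let $r_0\downarrow0$.

\subsection{The Constants Cannot Be Improved}

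Let $\phi$ be the piecewise linear function with $\phi(2^{-j})=j$ for
$j\ge0$ and $\phi=0$ on $[1,\infty)$. It is convex,
$\int_0^1\phi=3/2$, and $\E\phi(\xi)=\kappa$ for a unit exponential $\xi$.
For an integer $K\ge2$, let $\phi_K$ equal $\phi$ on $[2^{1-K},\infty)$
and be linear on $[0,2^{1-K}]$ with $\phi_K(0)=K$. Then $\phi_K$ is convex
and nonincreasing, $\phi_K\le\min\{\phi,K\}$, and $\phi_K\uparrow\phi$.

Take $M=2^k$ with $k\ge K$. Let the inputs $0,1,2$ cost $0,1,K$, and let
their outputs be uniform on $[0,1]$, $[0,1/2]$, and $[0,1/M]$. This
channel is unipolar, and single uses show that $\T(1/2)\le1$ and
$\T(1/M)\le K$.

Put $\psi(\alpha)=\phi_K(\alpha)+\phi_K(M\alpha)$. If a test uses the
inputs $1$ and $2$ respectively $n_1$ and $n_2$ times, then
$e^{-S_n}=2^{-n_1-kn_2}$. Checking the cases $n_2=0$, $n_2=1$, and
$n_2\ge2$ shows that
\begin{equation*}
  n_1+Kn_2\ge\psi(e^{-S_n}).
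\end{equation*}
The level of a test is at least $\E[e^{-S_n};\text{accept}]$, and here
$e^{-S_n}\le1$. A test of level $\alpha$ and miss probability $\eps$ thus
has $\E e^{-S_n}\le\alpha+\eps$. By Jensen's inequality $\T\ge\psi$, and
Theorem~\ref{thm:exact} gives
\begin{equation*}
  \Emin(M)-\T(1/M)\ge\E\phi_K(\Umin)+\E\phi_K(M\Umin)-K.
\end{equation*}
As $k\to\infty$, $M\Umin$ tends in law to $\xi$, so the right-hand side
tends to $\E\phi_K(\xi)$. This in turn tends to $\kappa$ as $K\to\infty$.

If Input~$2$ is deleted, the same argument gives $\T\ge\phi$, and hence
$\Emin(2)\ge3/2$, while $\T(1/2)\le1$. The proof of Theorem~\ref{thm:all}
is complete.

\section{Sending Many Bits}

We now prove Theorem~\ref{thm:many}. We first reverse \eqref{eq:TG} up to
a constant. Run a test of level at most $e^{-d}$ and miss probability at
most $\eps$. For $s>0$,
\begin{align*}
  \Pr[d-S_n>s]&\le\eps+e^{d-s}\,\E[e^{-S_n};\text{accept}]\\
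  &\le\eps+e^{-s}.
\end{align*}
By \eqref{eq:ville} this probability is also at most $e^{d-s}$. Hence
$\E(d-S_n)^+\le1+o(1)$ as $\eps\downarrow0$. Making up the deficit with
the input $x_0$ and using Lemma~\ref{lem:G}, we obtain
\begin{equation*}
  G(d)\le\T(e^{-d})+(1+r_0)/c_0.
\end{equation*}
With \eqref{eq:TG} and Theorem~\ref{thm:all}, this proves
$\Emin(M)=G(\ln M)+O(1)$. The upper bound in \eqref{eq:single} follows
from \eqref{eq:Gup}.

For the lower bound, take $d\ge r_0$ and any strategy with
$\tau_d<\infty$, and put $\rho_t=(d-S_t)^+$. By \eqref{eq:ville},
$\sup_t\rho_t$ is integrable. Let $\sigma$ be the first time at which
$\rho_t=0$ or $\rho_t\ge2d$. Before $\sigma$, the input $x$ decreases
$\rho_t$ by $\min\{\imath_x,\rho_t\}$, whose conditional mean is at most
$C(2d)b(x)$. Also $\E\rho_\sigma\le(2d+1)e^{-d}\le2$ by \eqref{eq:ville}.
Thus $G(d)\ge(d-2)/C(2d)$, which completes the proof of \eqref{eq:single}.

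\subsection{Bounded Penalty}

Let $x$ be as in Part~(a). For $r\ge r_0$,
\begin{equation*}
  \frac1{C(r)}-\frac1C\le\frac{\E(\imath_x(Y)-r)^+}{c_0^2\,b(x)},
\end{equation*}
which is integrable in $r$. So $\T(1/M)\le(\ln M)/C+O(1)$ by
\eqref{eq:TG} and \eqref{eq:Gup}. Rejecting at the outset with probability
just below $\eps$ shows that $\T(\alpha,\eps)\le(1-\eps)\T(\alpha)$.
Part~(a) now follows from \eqref{eq:all} and \eqref{eq:dp}.

\subsection{Rayleigh Fading}

Take $N_0=1$, and now write $x>0$ for the energy of the input. The
log-likelihood ratio is $\imath=x\xi-\ell$, where $\xi$ is a unit
exponential and $\ell=\ln(1+x)$. Hence, for $r>0$,
\begin{equation}\label{eq:loss}
  \E\min\{\imath,r\}=x-\Lambda,\qquad
  \Lambda=\ell+xe^{-(r+\ell)/x}.
\end{equation}
The choice $x=r/\ln r$ gives $C(r)\ge1-(\ln^2r+1)/r$ for large $r$. By
\eqref{eq:Gup},
\begin{equation*}
  G(d)\le d+\tfrac13\ln^3d+O(\ln d).
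\end{equation*}

For the matching lower bound, fix $0<c<1/3$ and $0<\delta<1-3c$. Let
$f(r)=\ln^3\max\{r,r_1\}$. We claim that, if $r_1$ is large enough, then
for all $r,x>0$,
\begin{equation}\label{eq:claim}
  c\bigl(f(r)-\E f(r-\imath)\bigr)\le\Lambda.
\end{equation}
For $r\le r_1$ the left-hand side is not positive. For $r>r_1$ put
$L=\ln r$ and $x_1=r/(L-5\ln L)$.

Suppose that $x\ge x_1$. Since $\ell\le x$,
\begin{equation*}
  \Lambda\ge xe^{-1-r/x}\ge x_1e^{-1-r/x_1}\ge L^4/e\ge f(r),
\end{equation*}
and \eqref{eq:claim} holds.

Suppose that $x<x_1$. Recall that $\imath\le x\xi$. On the event
$x\xi\le\delta r$, the difference $f(r)-f(r-\imath)$ is at most
$3L^2x\xi/((1-\delta)r)$. Off this event it is at most $L^3$. Because
$r/x\ge L/2\ge1/\delta$ and $ue^{-\delta u}$ decreases for
$u\ge1/\delta$, the event fails with probability
$e^{-\delta r/x}\le(x/r)Le^{-\delta L/2}$. The left-hand side of
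\eqref{eq:claim} is thus at most
\begin{equation*}
  \frac xr\Bigl(\frac{3c}{1-\delta}L^2+L^4e^{-\delta L/2}\Bigr).
\end{equation*}
On the other hand, by concavity of the logarithm,
\begin{equation*}
  \Lambda\ge\ell\ge\frac{x}{x_1}\ln(1+x_1)
  \ge\frac xr(L-5\ln L)(L-\ln L).
\end{equation*}
As $3c<1-\delta$, this proves \eqref{eq:claim} for large $r_1$.

By \eqref{eq:loss} and \eqref{eq:claim}, at each step before $\tau_d$ the
conditional mean decrease of $\rho_t+cf(\rho_t)$ is at most the energy
spent. This process has an integrable supremum, and it ends at the value
$cf(0)$. Therefore
\begin{equation*}
  G(d)\ge d+c\ln^3d-c\ln^3r_1.
\end{equation*}
Since $c<1/3$ was arbitrary, Part~(b) follows.

\subsection{The Discrete-Time Poisson Channel}

Here $\imath_x(Y)=Y\ln(1+x/\lambda_0)-x$, and its mean is at most
$x\ln(1+x/\lambda_0)$. Considering $x\le r$ and $x>r$ separately gives
$C(r)\le\max\{\ln(1+r/\lambda_0),1\}$. For $x=r/\ln^2r$ and large $r$,
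\begin{equation*}
  \min\{\imath_x(Y),r\}\ge\min\{Y,2x\}\ln(1+x/\lambda_0)-x,
\end{equation*}
and $\E\min\{Y,2x\}\sim x$. Hence $C(r)\sim\ln r$, and Part~(c) follows
from \eqref{eq:single}.

\section{Discussion}

The earlier results known to us on the energy of a fixed number of bits
with feedback concern particular channels. The Poisson channel is treated
in \cite{ALW}. The Gaussian channel is treated in \cite{Turin,PPV}, and in
\cite{KPV} for nonuniform messages and lossy reproduction. We claim no
novelty for the Gaussian case of Theorem~\ref{thm:many}(a). For general
channels with a free input, \cite{Verdu} gives the limiting energy per
bit, and \cite{YDP} gives bounds at finite $M$ without feedback.

Several of our tools are borrowed. The lower bound in \eqref{eq:all} is
the meta-converse with silence as the reference law, as used in
\cite{PPV,YDP}. Giving each message its own slots goes back to
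\cite{Verdu}, and discarding half of the false candidates in each round
resembles the sequential thresholding of \cite{MN}. Tests that never miss
are the tests of power one of \cite{Robbins}, and the optimality of the
one-sided likelihood-ratio tests \eqref{eq:points} among them is
classical. The proof of Lemma~\ref{lem:G} is a drift argument of the kind
found in \cite{KUW}. The potential \eqref{eq:V} is modeled on the value
formulas of Gittins-index theory \cite{Whittle,GJSS}, in which one arm is
played at a time. For $M=2$ the runner-up rule is Feldman's myopic rule
for the two-armed bandit \cite{Feldman}. Lemma~\ref{lem:uni}, which allows
any number of messages to transmit at once, uses the rearrangement idea of
\cite{Lorentz}.

Corollary~\ref{cor:harm} bears on the contrast drawn in \cite{ALW}. The
Gaussian channel carries a single bit at the Shannon limit only because
its inputs can have both signs. On every unipolar channel a bit costs at
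least $1/C$, which is $1.59$~dB above that limit.

Theorem~\ref{thm:many}(c) shows that sending arbitrarily many bits with
one photon, as in \cite{ALW}, is impossible when there is dark current and
the detector has a fixed time resolution. Theorem~\ref{thm:many}(b) may be
compared with \cite{YDP}. Without feedback, with a per-codeword energy
constraint, and at a fixed error probability below $1/2$, sending $k$ bits
over the Rayleigh-fading channel takes an excess energy of order
$k^{2/3}(\ln k)^{1/3}$. With feedback and an expected-energy constraint,
the excess is asymptotically $\frac13N_0\ln^3k$, even as the error
probability vanishes.

We have not found the exact energy for general input alphabets or for
positive error probabilities. In those cases Theorem~\ref{thm:all} leaves
a bounded gap. Our schemes also make no attempt to save time: the
elimination scheme uses at least $M$ slots.

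\end{document}
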